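# Every Order in Some Context: Classifying the Effective Architectures of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer can preserve all distinctions between its inputs and still change which downstream architectures are equivalent. Rosario Freytes (2026) showed this for a local receiver and one attention head by exhibiting two injective producers. We determine all comparisons that can arise among finitely many multi-head attention architectures with sufficiently long masks. The architectures may differ in head count, query/key dimensions, and masks. A preorder on them is the inclusion order of distinction profiles in some injective context if and only if it respects the addition of heads and the enlargement of query/key dimensions. This holds at every token width and with the local token held fixed. From width two onward, the producers can be polynomial curves.

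For the local receiver and receivers with $1,\dots,h$ heads on a common long mask, exactly $2^{h-1}+1$ patterns of equivalence occur. We also identify two limits of this freedom. For full attention on any number of tokens, an injective linear producer either identifies all head counts or separates all of them. Moreover, the classification fails without a condition on mask length, and at width one the necessary length is exponential in the number of heads.

**Keywords:** deep learning externalism, distinction profiles, multi-head attention, effective architecture, analytic genericity.

## 1 Introduction

Place two attention architectures after the same upstream computation. Each parameter setting identifies some inputs and separates others, so each architecture determines a collection of partitions of the input set. The two collections may coincide, one may contain the other, or they may be incomparable. Which case occurs depends on the upstream computation.

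Rosario Freytes (2026) formalized this dependence under the name *deep learning externalism*. A *producer*, or *context*, is a map $A:\Omega\to X$ into a space of token sequences. A *schema* $a$ specifies a family of receivers $Q$ on $X$. Writing $\ker F$ for the set of pairs on which $F$ agrees, its *distinction profile* is
$$
\mathcal C_A(a)=\{\ker(QA):Q\text{ is a receiver of }a\}.
$$
We write $a\preceq_A b$ when $\mathcal C_A(a)\subseteq\mathcal C_A(b)$, and $a\sim_A b$ when the profiles are equal. For a set $D$ of schemas, the *effective architecture fiber* is $\mathfrak A_D(A)=D/{\sim_A}$.

The injective-context nonconstancy theorem of that paper compares a local receiver with one attention head. The injective producers
$$
A_{\rm enc}(u,v)=((u,v),(0,0)),\qquad A_{\rm sep}(u,v)=((u,0),(0,v))
$$
give fibers with one and two classes, respectively. The difference comes from the local token, which determines the input only under the first producer. The theorem shows that the fiber can vary and leaves open which fibers occur.

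Part I answers this question for long masks. Write $a\le b$ when $b$ is obtained from $a$ by adding heads and enlarging query/key dimensions. For a preorder $\preceq$ on finitely many attention schemas with long masks, Theorem 7 gives
$$
\boxed{\ {\preceq}={\preceq_A}\text{ for some injective }A
\quad\Longleftrightarrow\quad
(a\le b\Rightarrow a\preceq b).\ }
$$
All these orders occur with one fixed local token map. For example, in one context a thousand heads are equivalent to a single head, while the next head adds a new partition. In another, attention over half the sequence has a strictly larger profile than attention over all of it.

Part II shows why nonlinear producers and long masks are needed. Its classification of linear producers, Theorem 11, contains the nonconstancy theorem as a special case and shows that $A_{\rm sep}$ separates every pair of head counts.

Other comparisons of attention architectures concern the functions they compute. Rajaraman et al. (2026) prove an exact head hierarchy for parity, Hsu and Xu (2026) give head lower bounds for multi-task computation, and Amsel et al. (2024) separate low-rank from full-rank heads. Liu et al. (2026) show that a fixed Transformer can simulate others through a choice of input embedding. Work on separation power studies the pairs identified by every member of a network family (Pacini et al., 2024), which is the intersection of the profile. Here one producer is shared by all schemas, and it must enforce prescribed equalities of entire profiles as well as prescribed separations.

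Our statements concern exact kernels of one attention layer at one receiver token, with the residual token retained. The schemas have a common value dimension, and their scores have no position-dependent term other than the mask.

# Part I. Contextual Orders of Attention Receivers

## 2 Receiver schemas and their profiles

### 2.1 Attention at one receiver token

Let $V=\mathbb R^d$ and $X=V^n$, with $n\ge2$. Write $H=(x_1,\dots,x_n)$, $\pi_1H=x_1$, and $[n]=\{1,\dots,n\}$. A *mask* is a subset of $[n]$ containing a position other than $1$. A *score map* is an affine map $\Lambda:V\to V$. Its rank is that of its $d\times(d+1)$ coefficient matrix. Put
$$
Z_{M,\Lambda}(H)=\sum_{j\in M}e^{\langle\Lambda x_1,x_j\rangle},
\qquad
\mu_{M,\Lambda}(H)=\frac{1}{Z_{M,\Lambda}(H)}\sum_{j\in M}e^{\langle\Lambda x_1,x_j\rangle}x_j .
$$

**Definition 1 (Attention schema).** Fix a value dimension $d_v\ge1$. A schema is a finite list $a=((M_r,q_r))_r$ of heads, where $M_r$ is a mask and $1\le q_r\le d$. Its receivers are the maps
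$$
\boxed{\ Q(H)=\Bigl(x_1,\ \sum_rW_r\,\mu_{M_r,\Lambda_r}(H)\Bigr),\qquad
\operatorname{rank}\Lambda_r\le q_r,\quad\operatorname{rank}W_r\le d_v,\ }
$$
with $W_r\in\mathbb R^{d\times d}$. The empty list is the local schema $\mathrm{loc}$.

This is softmax attention with affine queries, keys, and values. At temperature $\tau$, the score map is $\Lambda x=W_K^\top(W_Qx+b_Q)/\tau$, and every score map of rank at most $q_r$ has this form. The key bias cancels in the softmax. The matrix $W_r$ is the product of the output and value matrices, whose biases only add a constant.

Let $\mathcal F_a$ be the set of *scalar features*
$$
f=\sum_r\langle v_r,\mu_{M_r,\Lambda_r}\rangle,
\qquad v_r\in V,\quad\operatorname{rank}\Lambda_r\le q_r .
$$
Every linear functional of the attention output belongs to $\mathcal F_a$.

**Lemma 2 (Scalar reduction).** *For each $f\in\mathcal F_a$, some receiver of $a$ has the same kernel as $(\pi_1,f)$. Conversely, on any finite set of states, each receiver of $a$ has the same kernel as $(\pi_1,f)$ for some $f\in\mathcal F_a$.*

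*Proof.* For the first assertion take $W_r=e_1v_r^\top$. For the second, apply a linear functional that annihilates none of the finitely many nonzero differences of attention outputs. ∎

### 2.2 Some comparisons hold in every context

The *nominal order* $a\le b$ means that the heads of $a$ can be matched injectively to heads of $b$ with the same masks and no smaller query/key dimensions. A preorder on a set of schemas is *admissible* if it contains the nominal order.

**Proposition 3 (Necessary constraints).** *For every producer $A$:*

1. *The preorder $\preceq_A$ is admissible.*
2. *We have $a\sim_A\mathrm{loc}$ if and only if, on the image of $A$, the first token determines the multiset $\{x_j:j\in M\}$ for every mask $M$ of $a$.*
3. *If $a\preceq_Ab$, then $a\preceq_{AF}b$ for every map $F:\Omega'\to\Omega$.*

*Proof.* For (1), set the extra matrices $W_r$ to zero. Assertion (3) is the naturality property of Rosario Freytes (2026): pull each kernel back along $F$.

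In (2), the multiset condition gives $\ker(QA)=\ker(\pi_1A)$ for every receiver. Conversely, suppose $a\sim_A\mathrm{loc}$, and let $H,H'$ be produced states with the same first token. Constant score maps $\Lambda\equiv\lambda$ have rank at most one. Hence $\mu_{M,\lambda}(H)=\mu_{M,\lambda}(H')$ for all $\lambda\in V$. Since $\mu_{M,\lambda}=\nabla_\lambda\log Z_{M,\lambda}$ and $Z_{M,0}=|M|$, the two exponential sums $Z_{M,\lambda}$ agree. Linear independence of exponentials gives equality of the multisets. ∎

## 3 Rigid features and accidental collisions

For the rest of Part I, let $D$ be a set of $k$ schemas, each with at least one and at most $h$ heads. We will construct pairs of states on which finitely many chosen features have prescribed differences. Two lemmas control all remaining features.

### 3.1 Functional dependence between features is linear

Let $a_1,\dots,a_K\in D$, with repetitions allowed. For every head $(M,q)$ of every $a_i$, choose a score map $\Lambda$ of rank exactly $q$, so that all chosen maps are distinct. Let $f_i\in\mathcal F_{a_i}$ be the sum of $\langle e_1,\mu_{M,\Lambda}\rangle$ over the heads of $a_i$. We call $f_1,\dots,f_K$ *reference features*. Write $\nabla'$ for the gradient in $(x_2,\dots,x_n)$.

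**Lemma 4 (Functional rigidity).** *Suppose that every mask in $D$ has at least $1+2^{kh}(d+1)h(K+1)$ positions.*

1. *The gradients $\nabla'f_1,\dots,\nabla'f_K$ are linearly independent at every point of a dense open subset of $X$.*
2. *Let $b\in D$ and $f\in\mathcal F_b$. If $\nabla'f$ lies in their span at every point of a nonempty open set, then there are constants $c_i$ and a function $\phi$ with*
$$
\boxed{\ f=\sum_ic_if_i+\phi(x_1)\ \text{ on }X,\qquad c_i\ne0\ \Longrightarrow\ a_i\le b.\ }
$$

*Proof in Appendix A.*

Linear independence of attention heads is proved by Tran et al. (2026) through exponential polynomials and by Kim and Kim (2026) through poles. Our proof uses both devices. It must also exclude relations whose coefficients vary with the state, and this is where long masks enter.

### 3.2 Generic pairs admit few accidental collisions

**Lemma 5 (Generic zeros).** *Let $\Xi$ be a connected open subset of a Euclidean space, and let $G_0,\dots,G_P:\mathbb R^P\times\Xi\to\mathbb R$ be analytic. For almost every $(\xi_0,\dots,\xi_P)\in\Xi^{P+1}$, the following holds for all $\theta\in\mathbb R^P$: if $G_p(\theta,\xi_p)=0$ for every $p$, then $G_p(\theta,\cdot)\equiv0$ for some $p$.*

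*Proof in Appendix A.*

This is the dimension count of Sontag (2002), which also underlies the finite witness theorem of Amir et al. (2023). We include a proof because the function tested here varies with $p$.

## 4 Injective contexts realize every admissible order

### 4.1 A zero-sum constraint controls the profile

Let $S_1,\dots,S_g\subseteq D$ be up-sets for the nominal order: $a\in S_\sigma$ and $a\le b\in D$ imply $b\in S_\sigma$. Put
$$
P=hd(d+2),\qquad N=P+2,\qquad K=k2^{gN},\qquad
L_g=1+2^{kh}(d+1)h(K+1).
$$
A scalar feature with at most $h$ heads has at most $P$ real parameters.

Let $I=[g]\times[N]$, with blocks $I_\sigma=\{\sigma\}\times[N]$, and let $\Omega=I\times\{+,-\}$. For $T\subseteq I$, let $E_T$ be the equivalence relation on $\Omega$ whose only nontrivial classes are the pairs $\{(p,+),(p,-)\}$ with $p\notin T$. Thus $T$ lists the separated pairs. Define
$$
\mathcal T_b=\{T\subseteq I:\ |T\cap I_\sigma|\ne1\text{ whenever }b\notin S_\sigma\}.
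$$
These patterns allow only members of $S_\sigma$ to separate exactly one pair of block $\sigma$. Testing on singletons $T$ gives
$$
\mathcal T_a\subseteq\mathcal T_b
\quad\Longleftrightarrow\quad
\text{every }S_\sigma\text{ containing }a\text{ contains }b.
\tag{1}
$$

**Proposition 6 (Prescribed profiles).** *Suppose that every mask in $D$ has at least $L_g$ positions. For every nonempty open $U\subseteq X$, there is an injective producer $A:\Omega\to U$ with $\ker(\pi_1A)=E_\varnothing$ and*
$$
\boxed{\ \mathcal C_A(b)=\{E_T:T\in\mathcal T_b\}\qquad(b\in D).\ }
$$
*For fixed $D$, $g$, and $U$, the map $\pi_1A$ can be chosen independently of $S_1,\dots,S_g$.*

*Proof.* **Prescribed differences.** Index $K$ reference features by $i=(a,T)\in D\times2^I$, with $a_i=a$. Choose numbers $u_{i,p}\in[-1,1]$, for $p\in I$, as follows. If $T\notin\mathcal T_a$, set them all to zero. If $T\in\mathcal T_a$, make them nonzero exactly on $T$, with sum zero on every block that $T$ does not meet in exactly one point. In both cases,
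$$
a_i\notin S_\sigma\quad\Longrightarrow\quad\sum_{p\in I_\sigma}u_{i,p}=0.
\tag{2}
$$
Write $u_p=(u_{i,p})_i\in\mathbb R^K$.

**Coordinates.** By Lemma 4(1), the gradients $\nabla'f_i$ are independent at some point of $U$. Near that point, complete $x_1$ and $z=(f_i)_i$ to analytic coordinates $(x_1,z,w)$. The inverse function theorem gives open boxes and an analytic diffeomorphism $\Gamma$ from $O_x\times O_z\times O_w$ onto an open subset of $U$, with
$$
\pi_1\Gamma(x,z,w)=x,\qquad f_i(\Gamma(x,z,w))=z_i.
$$
Choose $\epsilon>0$ and a smaller open box $O'_z$ with $O'_z+[-\epsilon,\epsilon]^K\subseteq O_z$. For $\xi=(x,z,w,w')$ in $\Xi=O_x\times O'_z\times O_w\times O_w$, put
$$
H^-_p(\xi)=\Gamma(x,z,w),\qquad H^+_p(\xi)=\Gamma(x,z+\epsilon u_p,w').
$$
These states have the same first token, and for every $\xi$,
$$
f_i(H^+_p(\xi))-f_i(H^-_p(\xi))=\epsilon u_{i,p}.
\tag{3}
$$

**Generic choice.** Dropping the rank bounds places each $\mathcal F_b$ inside an analytic family $(f_\theta)_{\theta\in\mathbb R^P}$. Apply Lemma 5 to
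$$
G_p(\theta,\xi)=f_\theta(H_p^+(\xi))-f_\theta(H_p^-(\xi)),
$$
for every $b\in D$, every set of $P+1$ indices in $I$, and every list of $g$ up-sets. There are finitely many such choices. Hence one tuple $(\xi_p)_{p\in I}$ satisfies all the conclusions and has pairwise distinct $x$-components. Define
$$
A(p,\pm)=H_p^\pm(\xi_p).
$$
Then $\ker(\pi_1A)=E_\varnothing$, and $\pi_1A$ does not depend on the up-sets.

Write $\delta_pf=f(A(p,+))-f(A(p,-))$ and $T(f)=\{p:\delta_pf\ne0\}$. By Lemma 2,
$$
\mathcal C_A(b)=\{E_{T(f)}:f\in\mathcal F_b\}.
$$

**Every allowed pattern occurs.** If $T\in\mathcal T_b$, then (3) gives $T(f_{(b,T)})=T$. Since $N\ge2$, this includes $T=I$. In particular, $A$ is injective.

**No other pattern occurs.** Suppose $f\in\mathcal F_b$, $b\notin S_\sigma$, and $|T(f)\cap I_\sigma|=1$. Then $\delta_pf=0$ for $P+1$ indices $p$. By the generic choice, one of these indices satisfies
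$$
f(\Gamma(x,z,w))=f(\Gamma(x,z+\epsilon u_p,w'))\qquad\text{throughout }\Xi.
$$
The right side does not involve $w$. On a nonempty open set, $f$ is therefore an analytic function of $x_1,f_1,\dots,f_K$, and $\nabla'f$ lies in the span of the $\nabla'f_i$.

Lemma 4(2) gives $f=\sum_ic_if_i+\phi(x_1)$, with $a_i\le b$ whenever $c_i\ne0$. Each such $a_i$ lies outside $S_\sigma$, because $S_\sigma$ is an up-set omitting $b$. By (2) and (3),
$$
\sum_{p\in I_\sigma}\delta_pf=\epsilon\sum_ic_i\sum_{p\in I_\sigma}u_{i,p}=0.
$$
The sum on the left has exactly one nonzero term, a contradiction. ∎

### 4.2 The nominal order is the only constraint

**Theorem 7 (Injective-context universality).** *Let $d\ge1$, and let $D$ consist of $k$ schemas, each with between one and $h$ heads. Suppose that every mask has at least $L_k=2^{O(khd^2)}$ positions. For a preorder $\preceq$ on $D$, the following are equivalent:*

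1. *The preorder $\preceq$ is admissible.*
2. *It equals $\preceq_A$ for some producer $A$.*
3. *It equals $\preceq_A$ for an injective producer on a finite domain.*

*For each $m$ with $1\le m<d$, they are also equivalent to:*

4. *It equals $\preceq_A$ for an injective polynomial producer $A:\mathbb R^m\to X$.*

*In each of (3) and (4), the domain and the map $\pi_1A$ can be chosen independently of $\preceq$. With this choice $\pi_1A$ is not injective, while every $a\in D$ has a receiver $Q$ for which $QA$ is injective.*

*Proof.* Both (3) and (4) imply (2), and (2) implies (1) by Proposition 3.

Assume (1). Index $k$ blocks by $\sigma\in D$, and put $S_\sigma=\{a:\sigma\preceq a\}$. These are nominal up-sets. By reflexivity and transitivity, $a\preceq b$ holds exactly when every $S_\sigma$ containing $a$ contains $b$. Proposition 6 and Equation (1) give assertion (3), together with the final statements for a finite domain.

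For (4), we extend this producer without creating further collisions of the first token. Let $y_p=\pi_1A(p,\pm)$. These points are distinct, so there is a basis $b_1,\dots,b_d$ of $V$ in which their first coordinates $\alpha_p$ are distinct. Choose $C>\max_p|\alpha_p|$ and put $s_p=\sqrt{\alpha_p+C}$. By interpolation, there is a polynomial $\rho:\mathbb R\to V$ whose first coordinate is $t\mapsto t-C$ and which satisfies $\rho(s_p^2)=y_p$. For $(s,r)\in\mathbb R\times\mathbb R^{m-1}$, define the first token by
$$
\gamma(s,r)=\rho(s^2)+s\Bigl(\|r\|^2+\prod_{p\in I}(s^2-s_p^2)^2\Bigr)b_2+\sum_{l=1}^{m-1}r_lb_{l+2}.
$$
This map does not depend on $\preceq$.

If $\gamma(s,r)=\gamma(s',r')$, the first coordinate gives $s'=\pm s$, and coordinates $3,\dots,m+1$ give $r'=r$. For distinct inputs, the second coordinate then forces $r=0$ and $s=\pm s_p$. The only nontrivial fibers of $\gamma$ are therefore the pairs $\{(s_p,0),(-s_p,0)\}$.

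Choose the other tokens as polynomials in $s$ so that $(\pm s_p,0)$ is sent to $A(p,\pm)$. The resulting producer is injective. Every receiver retains the first token, so its kernel on $\mathbb R^m$ is obtained from its kernel on the finite domain by adding singleton classes. All profile inclusions and noninclusions are preserved. ∎

The producers in Theorem 7 cannot be told apart by their own kernels, by the local receiver, or by the intersection of any schema's profile. They nevertheless induce every possible order on $D$.

**Corollary 8 (Head counts and incomparable schemas).** *Assume the mask bound of Theorem 7.*

1. *Fix one mask and one query/key dimension, and label schemas by their head counts $0,\dots,h$. Exactly $2^{h-1}+1$ partitions of these labels arise from injective producers. They are the one-class partition and the partitions into intervals having $\{0\}$ as a class.*
2. *If the members of $D$ are pairwise nominally incomparable, every preorder on $D$ arises from an injective producer. In particular, so does every partition.*

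*Proof.* In (1), profiles increase with the head count, so classes are intervals. By Proposition 3(2), if one positive count is equivalent to $0$, all are. This happens for $A(x)=(x,0,\dots,0)$. Theorem 7 realizes each of the $2^{h-1}$ interval partitions of $\{1,\dots,h\}$ with $0$ in a separate class. In (2), every preorder is admissible. ∎

For $h=1$, assertion (1) gives the two fibers found by Rosario Freytes (2026). Assertion (2) applies to one-head schemas with distinct masks, even when the masks are nested. It also applies to schemas that divide a fixed total query/key dimension equally among different numbers of heads.

### 4.3 One producer carries all the fibers

Rosario Freytes (2026) organizes the fibers $\mathfrak A_D(A)$ as a presheaf on contexts. By Proposition 3(3), restricting the domain can only enlarge the preorder. Along inclusions of domains there is no further constraint.

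**Theorem 9 (A universal producer).** *Suppose that every mask in $D$ has at least $L_{2^k}$ positions. There is one injective producer $A$ on a finite set $\Omega$, with a subset $\Omega_\preceq$ for each admissible preorder $\preceq$, such that $A|_{\Omega_\preceq}$ induces $\preceq$ and*
$$
\boxed{\ \Omega_\preceq\subseteq\Omega_{\preceq'}\quad\Longleftrightarrow\quad{\preceq'}\subseteq{\preceq}.\ }
$$

*Proof.* Apply Proposition 6 to a list of all nominal up-sets, padded by repetitions to length $2^k$. Let $\Omega_\preceq$ be the union of the sets $I_\sigma\times\{+,-\}$ for which $S_\sigma$ is an up-set of $\preceq$. Restricting $\mathcal T_b$ to these blocks gives the family defined by the corresponding sublist. That sublist contains every up-set of $\preceq$, so Equation (1) shows that the induced order is $\preceq$. Finally, ${\preceq'}\subseteq{\preceq}$ holds exactly when every up-set of $\preceq$ is an up-set of $\preceq'$. ∎

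Thus every order-reversing assignment of admissible preorders to a poset is realized by input regimes of a single producer.

### 4.4 Normalization and training

The same paper also gives a PreNorm version of its example, in which a gradient step moves from one fiber to the other. Both extensions carry over to the classification.

**Corollary 10 (PreNorm receivers and prescribed trajectories).** *Under the hypotheses of Theorem 7:*

1. *Its conclusions hold for PreNorm receivers of residual width $d+1$, with any LayerNorm stabilizer $\varepsilon>0$.*
2. *Let $\preceq_0,\dots,\preceq_R$ be admissible and let $0<\eta<1$. There is a family $A_s$ of producers on a fixed finite domain, polynomial in $s\in\mathbb R$, with $\pi_1A_s$ independent of $s$ and the following property. Gradient descent with step $\eta$ on the squared loss of a fixed linear readout gives injective producers $A_{s_t}$ inducing $\preceq_t$, for $0\le t\le R$.*

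*Proof.* For (1), identify the centered subspace of $\mathbb R^{d+1}$ isometrically with $V$. There LayerNorm, before its gain and shift, is
$$
\operatorname{LN}(x)=\frac{x}{\sqrt{\varepsilon+\|x\|^2/(d+1)}},
$$
a bijection onto an open ball. The gain and shift can be absorbed into the affine query, key, and value maps. On centered states, the scalar features are therefore exactly $f(\operatorname{LN}x_1,\dots,\operatorname{LN}x_n)$ with $f\in\mathcal F_a$, up to additive constants. Take $U$ in Proposition 6 to be the product of these balls, and apply $\operatorname{LN}^{-1}$ to every token. The rest of the proof of Theorem 7 is unchanged.

For (2), take the finite-domain producers for $\preceq_0,\dots,\preceq_R$, and interpolate them at the distinct values $s_t=1-(1-\eta)^t$. Add a training input with a new fixed first token and second token $se_1$. It forms a singleton class in every kernel and so changes no comparison. The readout $\langle e_1,x_2\rangle$ with target $1$ has loss $\frac12(s-1)^2$, whose gradient iterates from $0$ are the $s_t$. ∎

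The loss in (2) is the one used by Rosario Freytes (2026). The producer family is designed for the prescribed sequence, so the statement describes possible trajectories and says nothing about typical ones.

# Part II. Linear Producers and Short Masks

In this part, $h$ denotes the schema with $h$ heads, each having the full mask $[n]$ and one fixed query/key dimension.

We use the o-minimality of the real exponential field $\mathbb R_{\exp}$ (Wilkie, 1996) through two consequences (van den Dries, 1998, Chapters 4 and 5):

- **(O1)** If a set definable in $\mathbb R_{\exp}$ has empty interior, so does its closure.
- **(O2)** A family of sets uniformly definable in $\mathbb R_{\exp}$ has finite VC dimension.

## 5 Linear producers give only the two extreme fibers

**Theorem 11 (Linear dichotomy).** *Let $n\ge2$ and $d\ge1$, and let $A:\mathbb R^m\to X$ be linear and injective. If $\pi_1A$ is injective, all head counts $h\ge0$ are equivalent. Otherwise*
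$$
\boxed{\ \mathcal C_A(0)\subsetneq\mathcal C_A(1)\subsetneq\mathcal C_A(2)\subsetneq\cdots.\ }
$$

*Proof.* In the first case every kernel is the diagonal. In the second, Proposition 3(3) lets us restrict to a line on which the first token vanishes. We may therefore assume
$$
A(s)=(sy_1,\dots,sy_n),\qquad s\in\mathbb R,
$$
where $y_1=0$ and some $y_j$ is nonzero. The scalar features with $h$ heads become
$$
f_\theta(s)=\sum_{r=1}^hs\langle v_r,\mu(s\lambda_r)\rangle,
\qquad
\mu(\lambda)=\frac{\sum_je^{\langle\lambda,y_j\rangle}y_j}{\sum_je^{\langle\lambda,y_j\rangle}},
$$
with $\theta=(v_r,\lambda_r)_r\in\mathbb R^{2dh}$ unrestricted.

Let $y$ be a nonzero $y_j$, and put
$$
\varphi(z)=\langle y,\mu(zy)\rangle,\qquad\psi_z(s)=s\varphi(zs).
$$
Each $\psi_z$ is a one-head feature. The analytic function $\varphi$ is bounded, and its derivative is a positive variance. It is therefore not a polynomial and has infinitely many nonzero Taylor coefficients at $0$. Since $\psi_1$ is nonconstant, $0\not\sim_A1$.

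**A dimension for the profile.** Let $h\ge1$, and put $G_\theta(s,t)=f_\theta(s)-f_\theta(t)$. Define the set of regular collisions
$$
Y_\theta=\{(s,t):G_\theta(s,t)=0,\ f_\theta'(s)f_\theta'(t)\ne0\}.
$$
Near each of its points, $Y_\theta$ is an arc on which both $s$ and $t$ are local coordinates. Let $\mathcal E_\theta$ be the span of the first parameter derivatives of $G_\theta$, regarded as functions on $Y_\theta$. Set
$$
\nu(h)=\max_\theta\dim\mathcal E_\theta\le2dh.
$$

For $k\ge1$, the tuples $(\theta,p_1,\dots,p_k)$ with every $p_i\in Y_\theta$ form a manifold. Let $R_{h,k}\subseteq\mathbb R^{2k}$ be its image under the projection forgetting $\theta$. The tangent equations of the manifold are
$$
d_\theta G_\theta(p_i)\dot\theta+d_pG_\theta(p_i)\dot p_i=0\qquad(1\le i\le k),
$$
and $d_pG_\theta(p_i)\ne0$. The projection is thus a submersion exactly where the covectors $d_\theta G_\theta(p_i)$ are independent. Such points exist exactly when $k\le\nu(h)$. By Sard's theorem,
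$$
R_{h,k}\text{ has nonempty interior}\quad\Longleftrightarrow\quad k\le\nu(h).
\tag{4}
$$

**If $h\sim_Ah+1$, then $\nu(h+1)\le\nu(h)$.** Let $p_1,\dots,p_k\in Y_\theta$, where $\theta$ has $h+1$ heads. By Lemma 2 and the assumed equivalence, $\ker f_\theta$ is the kernel of an $h$-head receiver. Since $f_\theta$ is nonconstant, that receiver has a nonconstant coordinate $f_{\theta'}$, and $\ker f_\theta\subseteq\ker f_{\theta'}$.

The derivative of $f_{\theta'}$ has isolated zeros. Hence all points of $Y_\theta$ near $p_i$, except possibly $p_i$, lie in $Y_{\theta'}$. This proves $R_{h+1,k}\subseteq\overline{R_{h,k}}$. The set $R_{h,k}$ is definable, so (O1) and (4) give the inequality.

**If $\nu(h)\ge1$, then $\nu(h+1)>\nu(h)$.** Take $k=\nu(h)$. The submersion points have a nonempty open image. We can therefore choose $\theta$ with $\dim\mathcal E_\theta=k$ such that $Y_\theta$ contains a point with $|s|\ne|t|$. By symmetry, it contains one with $|s|>|t|$.

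Suppose that $(s,t)\mapsto\psi_z(s)-\psi_z(t)$ belongs to $\mathcal E_\theta$ for every $z$. A finite-dimensional function space is closed under pointwise limits. Differentiation at $z=0$ therefore puts $s^l-t^l$ in $\mathcal E_\theta$ for infinitely many $l$.

On an arc through the chosen point, take $k+1$ points $(s_i,t_i)$ such that the $|s_i|$ are distinct and exceed every $|t_j|$. A nontrivial combination of these evaluations annihilates $\mathcal E_\theta$. Thus
$$
\sum_i\beta_i(s_i^l-t_i^l)=0
$$
for infinitely many $l$. The largest $|s_i|$ with $\beta_i\ne0$ dominates this sum, a contradiction.

Hence some $\psi_z(s)-\psi_z(t)$ lies outside $\mathcal E_\theta$. Append a head with $v=0$ and $\lambda=zy$. This changes neither $f_\theta$ nor $Y_\theta$, and the derivative in $v$ along $y$ adds that function to $\mathcal E_\theta$. So $\nu(h+1)\ge k+1$.

**The base case $\nu(2)\ge1$.** The ratio $\psi_2/\psi_1$ is nonconstant, since $\varphi(2t)=c\varphi(t)$ would allow at most one nonzero Taylor coefficient. Choose $t_0$ with $\psi_1(t_0)\ne0$ and $(\psi_2/\psi_1)'(t_0)\ne0$. Put $c=\psi_2(t_0)/\psi_1(t_0)$ and $f=\psi_2-c\psi_1$. Then $f(0)=f(t_0)=0$ and $f'(t_0)\ne0$.

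For every small $s\ne0$, there is consequently a regular collision $(s,t)$ with $t$ near $t_0$. The derivative of $f(s)-f(t)$ in $c$ is $\psi_1(t)-\psi_1(s)$, which is nonzero for small $s$. Thus $\nu(2)\ge1$.

The last two steps give $\nu(2)>\nu(1)$, whether or not $\nu(1)=0$, and then $\nu(h+1)>\nu(h)$ for every $h\ge1$. No two consecutive head counts are equivalent. ∎

The step that appends a head adapts the classical tangent-space argument for the growth of secant varieties, based on Terracini's lemma. For $n=d=m=2$ and any nonempty set $D$ of head counts, the theorem gives
$$
\boxed{\ |\mathfrak A_D(A_{\rm enc})|=1,\qquad|\mathfrak A_D(A_{\rm sep})|=|D|.\ }
$$
The nonconstancy theorem of Rosario Freytes (2026) is the case $D=\{0,1\}$.

## 6 Long plateaus require long masks

Theorem 7 allows a long run of equivalent head counts to end in a strict increase. At a fixed sequence length, a sufficiently long run starting from one head cannot end. The proof uses o-minimality to bound a VC dimension, as Macintyre and Sontag (1993) did for sigmoidal networks.

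**Theorem 12 (Plateau bound).** *For every $n$ and $d$, there is an integer $\kappa$ such that every producer satisfies*
$$
\boxed{\ 1\sim_A\kappa\quad\Longrightarrow\quad1\sim_Ah\ \text{ for all }h\ge1.\ }
$$
*For $d=1$, every positive integer $\kappa$ with $2^\kappa>\kappa^2n^4$ has this property.*

*Proof.* Consider pairs $(H,H')$ with equal first tokens, and write $\delta f(H,H')=f(H)-f(H')$. By (O2), there is a $\kappa$ such that the zero sets of $\delta f$, for $f\in\mathcal F_1$, shatter no $\kappa$ such pairs.

Suppose $1\sim_A\kappa$. Restrict to pairs in the image of $A$, and let $\mathcal W$ be the span of the functions $\delta f$ with $f\in\mathcal F_1$.

If $\dim\mathcal W\ge\kappa$, there are $\kappa$ one-head features and $\kappa$ pairs whose evaluation matrix is invertible. Linear combinations of these features use $\kappa$ heads and realize every zero pattern on the pairs. Since $1\sim_A\kappa$, Lemma 2 shows that one-head scalar features also realize every pattern. This contradicts the choice of $\kappa$.

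Hence $\mathcal W$ has a basis $\delta f_1,\dots,\delta f_r$ with $f_i\in\mathcal F_1$ and $r<\kappa$. For any number of heads, the difference of attention outputs on these pairs has the form $\sum_i(\delta f_i)b_i$, with $b_i\in V$. Each $f_ib_i$ is a head whose matrix $W$ has rank at most one. Therefore $\mathcal C_A(h)\subseteq\mathcal C_A(\kappa)=\mathcal C_A(1)$.

Now let $d=1$. A one-head feature has a value coefficient $v$ and score $\lambda=\alpha x_1+\beta$. For $v\ne0$, it identifies $H$ and $H'$ exactly when
$$
\sum_{j,j'}(x_j-x'_{j'})e^{\lambda(x_j+x'_{j'})}=0.
$$
This exponential sum either vanishes identically or has fewer than $n^2$ real zeros. Each zero defines a line in the $(\alpha,\beta)$-plane. On $\kappa$ pairs, the zero pattern is thus determined by incidence with at most $R=\kappa n^2$ lines. Including the case $v=0$, there are at most $2+R+\binom R2\le R^2$ patterns. Shattering is impossible when $2^\kappa>R^2$. ∎

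For $\kappa\ge2$, let $n_*(d,\kappa)$ be the least sequence length at which some producer satisfies $1\sim_A\kappa\not\sim_A\kappa+1$. Theorem 12 shows that $n_*(d,\kappa)\to\infty$ as $\kappa\to\infty$, for every $d$. Theorem 7, applied to these three schemas, gives $n_*(d,\kappa)\le2^{O(\kappa d^2)}$. At width one, the two theorems give
$$
\boxed{\ 2^{\kappa/4}\kappa^{-1/2}\le n_*(1,\kappa)\le2^{O(\kappa)}.\ }
$$
The exponential dependence on head count in Theorem 7 therefore cannot be removed in general.

## 7 Conclusion

Among attention schemas with long masks, the only constraints on contextual comparison come from adding heads and enlarging query/key dimensions. Every preorder compatible with these operations is induced by an injective producer, with the local token unchanged. For sufficiently long masks, all these preorders appear on input regimes of one producer.

Injective linear producers allow only the two extreme comparisons of head counts under full attention, and short masks impose further constraints. We have not classified all orders at a fixed short length. We also do not know whether exponential length is necessary when $d\ge2$.

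## Appendix A. Proofs of the analytic lemmas

We use two standard facts. A nonzero analytic function on a connected open set is nonzero on a dense open subset. Exponentials of distinct linear forms are linearly independent over the polynomials.

### Functional rigidity

*Proof of Lemma 4.* Fix $b\in D$ and $f\in\mathcal F_b$. Merge heads with the same mask and score map, and write
$$
f=\sum_{M,\Lambda}\langle v_{M,\Lambda},\mu_{M,\Lambda}\rangle,
$$
with $v_{M,\Lambda}=0$ for pairs that do not occur. All masks below belong to schemas in $D$. Let $\mathcal L$ be the set of score maps occurring in $f,f_1,\dots,f_K$, so that $|\mathcal L|\le h(K+1)$.

We first show that, for $H$ in a dense open set and all $\gamma\in\mathbb R^K$,
$$
\nabla'f(H)=\sum_i\gamma_i\nabla'f_i(H)
\quad\Longrightarrow\quad
v_{M,\Lambda}=\gamma_ie_1\ \text{ for every }i\text{ and every head }(M,\Lambda)\text{ of }f_i.
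\tag{5}
$$
There are finitely many reference heads, so it suffices to treat one head $(M,\Lambda)$ of one $f_i$.

**Separating score maps.** At most $kh$ masks occur in $D$. Membership in them divides $M\setminus\{1\}$ into at most $2^{kh}$ cells. Some cell $B$ therefore has at least $(d+1)|\mathcal L|$ positions. Every mask either contains $B$ or is disjoint from it.

Consider the matrix with rows $j\in B$, columns $(\Lambda',\alpha)\in\mathcal L\times\{0,\dots,d\}$, and entries
$$
e^{\langle\Lambda'x_1,x_j\rangle}x_{j,\alpha},\qquad x_{j,0}:=1.
$$
Choose $x_1$ so that the vectors $\Lambda'x_1$ are distinct. The functions of $x_j$ defining the columns are then linearly independent, so suitable points $(x_j)_{j\in B}$ give full column rank. By analyticity, the matrix has full column rank on a dense open subset of $X$. Restrict to this set, and also require $\lambda:=\Lambda x_1\ne0$. The latter condition is open and dense because $\Lambda$ has positive rank.

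Suppose the relation in (5) holds at such an $H$. Write
$$
f-\sum_l\gamma_lf_l=\sum_{M',\Lambda'}\langle u_{M',\Lambda'},\mu_{M',\Lambda'}\rangle.
$$
Differentiating in $x_j$, for $j\in B$, gives
$$
0=\sum_{\Lambda'\in\mathcal L}e^{\langle\Lambda'x_1,x_j\rangle}\ell_{\Lambda'}(x_j),
$$
where
$$
\ell_{\Lambda'}(z)=\sum_{M'\supseteq B}
\frac{u_{M',\Lambda'}+\langle u_{M',\Lambda'},\,z-\mu_{M',\Lambda'}(H)\rangle\,\Lambda'x_1}{Z_{M',\Lambda'}(H)}.
$$
These affine maps do not depend on $j$. Full column rank forces each of them to vanish identically.

Take $\Lambda'=\Lambda$ and suppress this index. Since $\lambda\ne0$, the linear and constant parts of $\ell_\Lambda$ give, at $H$,
$$
\sum_{M'\supseteq B}\frac{u_{M'}}{Z_{M'}}=0,
\qquad
\sum_{M'\supseteq B}\frac{\langle u_{M'},\mu_{M'}\rangle}{Z_{M'}}=0.
\tag{6}
$$
Only one reference head has score map $\Lambda$. Thus $u_M=v_M-\gamma_ie_1$, and $u_{M'}=v_{M'}$ for $M'\ne M$.

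**Separating masks.** Pair the first equation in (6) with $\mu_M$ and subtract it from the second. This gives $\Psi(H)=0$, where
$$
\Psi=\sum_{M'\supseteq B,\ M'\ne M}\frac{\langle v_{M'},\mu_{M'}-\mu_M\rangle}{Z_{M'}}.
$$
The analytic function $\Psi$ does not involve $\gamma$. We claim that it vanishes identically only if every $v_{M'}$ in this sum is zero.

Suppose $\Psi\equiv0$. Fix $x_1$ with $\lambda\ne0$, and put $w_j=e^{\langle\lambda,x_j\rangle}$. Distinct monomials in $w_2,\dots,w_n$ are exponentials of distinct linear forms. Hence $w_2,\dots,w_n$ and the coordinates of $x_2,\dots,x_n$ are algebraically independent. We may read $\Psi=0$ as a rational identity in independent variables, with $x_1$ and $w_1>0$ constant.

For any $j\in B$, the coefficient vector of $x_j$, divided by $w_j$, gives
$$
\sum_{M'\supseteq B,\ M'\ne M}v_{M'}\Bigl(\frac1{Z_{M'}^2}-\frac1{Z_{M'}Z_M}\Bigr)=0.
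$$
The affine polynomials $Z_{M'}=\sum_{l\in M'}w_l$, for $M'\supseteq B$, are distinct and all have coefficient $1$ on $w_j$. They therefore define distinct hyperplanes. For $M'\ne M$, only the term $v_{M'}/Z_{M'}^2$ can have a double pole along $Z_{M'}=0$. Thus $v_{M'}=0$, as claimed.

If some $v_{M'}$ in $\Psi$ is nonzero, restrict further to the dense open set where $\Psi\ne0$. The relation in (5) is impossible there. If all are zero, the first equation in (6) gives $v_M=\gamma_ie_1$. This proves (5).

**The two assertions.** Taking $f=0$ in (5) forces $\gamma=0$, which proves assertion (1).

Under the hypothesis of assertion (2), there is a nonempty open set on which both (5) and a relation $\nabla'f=\sum_i\gamma_i(H)\nabla'f_i$ hold. Each $f_i$ has a head, so (5) shows that $\gamma_i(H)$ is a constant $c_i$. By analyticity, $\nabla'(f-\sum_ic_if_i)=0$ on all of $X$. The difference therefore depends only on $x_1$.

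If $c_i\ne0$, then $v_{M,\Lambda}\ne0$ for every head $(M,\Lambda)$ of $f_i$. So $f$ has a head with that mask and score map, whose query/key dimension is at least $\operatorname{rank}\Lambda$. Distinct reference heads have distinct score maps, so this matching is injective. Since each reference score map has the full rank allowed by its head, $a_i\le b$. ∎

### Generic zeros

*Proof of Lemma 5.* Suppose $G_p(\theta,\xi_p)=0$ and $G_p(\theta,\cdot)\not\equiv0$ for every $p$. Each zero has finite order. There are therefore multi-indices $\alpha_p$ with
$$
\partial_\xi^{\alpha_p}G_p(\theta,\xi_p)=0,\qquad
\nabla_\xi\partial_\xi^{\alpha_p}G_p(\theta,\xi_p)\ne0\qquad(0\le p\le P).
$$
For fixed multi-indices, the $P+1$ equations have independent differentials, because only the $p$th involves $\xi_p$. These conditions define a submanifold of $\mathbb R^P\times\Xi^{P+1}$ of dimension $(P+1)\dim\Xi-1$. Its projection to $\Xi^{P+1}$ has measure zero. There are countably many choices of multi-indices, so the exceptional tuples form a null set. ∎
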